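# NEAR-LINEAR AND SQUARE-ROOT SWEEP LOWER BOUNDS FOR NETWORK FLOWS WITH FLOATING-POINT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sweep algorithm passes forward and backward over a fixed list of arcs. It may rewrite a record on each arc, and it carries $S$ bits of other memory. For $n$-node networks whose data are $O(\log n)$-bit floating-point numbers, and for $p\le n/\mathrm{polylog}\,n$ sweeps, it is shown that minimum cost flow requires $S=\tilde\Omega(n^2/p)$ and maximum flow requires $S=\tilde\Omega(n^2/p^2)$. With $\tilde O(n)$ bits of memory, the two problems therefore require $\tilde\Omega(n)$ and $\tilde\Omega(\sqrt n)$ sweeps. Both bounds hold for randomized algorithms and apply to multi-pass streaming. The second improves the $\Omega(n^2/p^5)$ bound of Assadi, Chen and Khanna. As in their work, the numbers have magnitude exponential in $p$.

## INTRODUCTION

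The algorithms of Karzanov [2], Tarjan [3] and Waissi [1] find a maximal flow in an acyclic network by sweeping it repeatedly. Waissi's version alternates a ForwardStep and a BackwardStep up to $n-2$ times. Apart from the arc flows, it keeps only a little information at each node. Waissi expected this symmetric treatment to give flows of higher value, and observed that the best bound for dense networks remained $O(n^3)$.

This suggests asking how many sweeps are needed to reach an *optimal* flow when the rule applied during a sweep is arbitrary. This paper gives two lower bounds. They concern a fixed order of the arcs, memory counted in bits, and floating-point data with large exponents.

For maximum flow, an algorithm with $\tilde O(n)$ bits of memory needs $\tilde\Omega(\sqrt n)$ sweeps. This holds even in a layered network with two inner layers, listed in topological order. For minimum cost flow it needs $\tilde\Omega(n)$ sweeps, and hence $\tilde\Omega(n^3)$ arc visits in dense networks. To our knowledge, this is the first near-linear lower bound on the number of passes for a standard graph optimization problem with this much memory. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

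The second section reviews earlier bounds, and the third defines the model. The fourth section outlines the construction, and the fifth specifies it. The sixth section contains the theorems, their proofs and an example. The seventh concludes the paper.

## SUMMARY OF LOWER BOUNDS

The table lists lower bounds on memory, in bits, for $p$ passes.

| Authors | Problem | Memory | Passes if $S=\tilde O(n)$ |
|---|---|---|---|
| Guruswami, Onak [5] | reachability, matching | $n^{1+\Omega(1/p)}/p^{O(1)}$ | $\Omega(\log n/\log\log n)$ |
| Assadi, Chen, Khanna [6] | maximum flow, large capacities | $\Omega(n^2/p^5)$ | $\tilde\Omega(n^{1/5})$ |
| Assadi et al. [7] | $k$-cores | $\tilde\Omega(n^2/p^3)$ | $\tilde\Omega(n^{1/3})$ |
| Theorem 1 | maximum flow, large capacities | $\tilde\Omega(n^2/p^2)$ | $\tilde\Omega(n^{1/2})$ |
| Theorem 2 | minimum cost flow, large capacities and costs | $\tilde\Omega(n^2/p)$ | $\tilde\Omega(n)$ |

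For small data there are algorithms with fewer passes. Flows can be computed in subquadratic space [8], and bipartite matching takes $n^{2/3+o(1)}$ passes with $\tilde O(n)$ memory [9]. Theorem 2 shows that the latter bound does not extend to minimum cost flow with floating-point data.

Several ingredients are known. Simulating a monotone circuit with geometrically decreasing capacities is due to Goldschlager, Shaw and Staples [10]. Ramachandran [11] showed that acyclic networks are no easier than general ones. The chain problem below is a form of pointer chasing [12], and it is analyzed with the lifting theorem of [13]. Representing a variable by two opposite nodes follows [14].

The main new ingredient is a set of nodes that is shared by all stages of a computation. Each stage attaches its own arcs to all of these nodes, but uses up only a few of them.

## NOTATION AND BACKGROUND

### The Problems

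Networks are directed and have no parallel arcs. Each arc $e$ has a capacity $c_e\ge0$. In the minimum cost problem it also has a cost $a_e$, and a circulation $0\le f\le c$ minimizing $\sum_e a_ef_e$ is sought. Write $[x]_+=\max(x,0)$. By linear programming duality, the minimum cost equals

$$-\min_{\pi}\ \sum_{(u,v)}c_{uv}\,[\pi_u-\pi_v-a_{uv}]_+ . \tag{1}$$

A *floating-point number* here is an integer $a2^e$ with $|a|\le5$ and $0\le e\le n^{O(1)}$. It is given as the pair $(a,e)$ and takes $O(\log n)$ bits. Logarithms have base 2, and $n$ is sufficiently large.

### Sweep Algorithms

The arcs are given in a list. A *sweep* visits them in this order or in the reverse order. Each arc has a record of unlimited size, which may be read and rewritten while that arc is visited. All other information carried from one arc to the next is limited to $S$ bits. Computation and random bits are free. The answer must be correct with probability at least $2/3$.

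The model includes ordinary streaming algorithms, which do not use the records. It is close to the writable streams of [4]. Reordering the list is not allowed.

### The Chain Problem

Let $N\ge2$ be a power of two, and let $\sigma_1,\dots,\sigma_k$ be permutations of $\{0,\dots,N-1\}$, called *tables*. Put $z_0=0$ and $z_i=\sigma_i(z_{i-1})$. The *answer* is the last bit of $z_k$.

The tables consist of $\nu=kN\log N$ bits. In the two-player version, each of these bits is the inner product modulo 2 of two $b$-bit strings, one held by Alice and one by Bob. Thus each player holds a *word* of $b\log N$ bits for each entry of each table.

A *parallel decision tree* makes queries in rounds, and its depth is the number of rounds. The following is a weakened form of the randomized, round-preserving theorem in [13, Section 5].

**Lifting Theorem.** *There is a constant $c_0$ such that the following holds for large $\nu$ and $b=\lceil c_0\log\nu\rceil$. Let $F$ be a partial Boolean function of $\nu$ bits, each shared as an inner product of $b$-bit strings. Suppose that a public-coin protocol with $r$ rounds and $C$ bits computes $F$ with probability at least $0.66$. Then a randomized parallel decision tree of depth $O(r)$, with $O(C+1)$ queries in total, computes $F$ with probability at least $0.65$.*

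This value of $b$ is used throughout.

## DESCRIPTION OF THE CONSTRUCTION

A network is built whose optimal dual solution follows the chain $z_1,\dots,z_k$. If $k$ is a large constant multiple of $p$, then $p$ sweeps must carry $\Omega(kN)$ bits between Alice's arcs and Bob's arcs. The aim is to make $N$ as large as $n$ nodes permit.

Each table is arranged in $N_1$ rows and $N_2$ columns. The players' words are stored on arcs between row nodes and column nodes. For maximum flow, each table has its own row and column nodes. This gives $N_1,N_2\approx n/k$ and $kN\approx n^2/k$.

For minimum cost flow, all tables share their row nodes, so that $N_1\approx n$ and $kN\approx n^2$. An unused row node has potential zero. A selected row node rises to a level that identifies the time of its selection, and these levels decrease with time.

Two kinds of interference must be prevented. First, the arcs of an earlier table must not hold back a node that is selected later. Their costs are large enough to ensure this. Second, a node selected earlier must not activate the arcs of later tables. For this purpose arcs are added in groups whose effects cancel unless the node is at one specified level.

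## THE CONSTRUCTION

### The Circuit

Both networks simulate a monotone circuit. It has one constant gate of value 1, AND gates with two inputs, and OR gates with any number of inputs. An OR gate with no inputs has value 0. Put $\tau_g=2$ for an AND gate and $\tau_g=1$ for an OR gate.

The circuit is arranged in stages $1,\dots,T$, and inputs come from earlier stages. The constant gate is in stage 1 and the output gate is in stage $T$. Every logical bit is represented by two complementary gates, so negation is available.

Let $N=N_1N_2$, with both factors powers of two. The circuit has $k$ consecutive blocks. Block $i$ splits $z_{i-1}$ into a row and a column, and proceeds as follows.

**STEP 1.** A *selector* provides one signal for each row. It turns on only the signal of the required row.

**STEP 2.** There is a readout OR gate for each player, column, position in a word, and value $\beta\in\{0,1\}$. It has a wire from every row signal. The wire is *live* if the corresponding bit of the player's word equals $\beta$. Only live wires count as inputs.

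**STEP 3.** The column is decoded, and the two words are selected from the readout gates. Their inner products give $z_i$.

Steps 2 and 3 take $\tilde O(N_2)$ gates and $\tilde O(1)$ stages. The players' inputs affect only which wires of Step 2 are live. The arcs of a wire that is not live will have capacity zero.

Let $\Gamma$ be the least power of two with $\Gamma\ge32n$, and put

$$W_t=\Gamma^{\,T+1-t},\qquad D_t=2\cdot16^{\,T-t}.$$

### The Maximum Flow Network

Here the selector is an ordinary decoder with $\tilde O(N_1)$ gates and $\tilde O(1)$ stages. Each player has a separate copy. Give each gate a variable $y_g\in\{0,1\}$, and define a function $E_0(y)$ as follows. A nonconstant gate $g$ in stage $t$ contributes

$$(\tau_g-\tfrac12)W_t\,y_g+W_t\sum_{u\text{ input of }g}[y_u-y_g]_+ .$$

The constant gate contributes $W_1(1-y_g)$. The output gate contributes an additional term $y_g$.

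The network has a source, a sink, and two nodes $g',g''$ for each gate. Let $B$ be the least power of two exceeding the sum of all coefficients of $E_0$. The arcs are:

- (source, $g'$), $(g',g'')$ and ($g''$, sink), with capacities $B$, $2B$ and $B$;
- $(u',g'')$ with capacity $w$, for each term $w[y_u-y_g]_+$;
- ($g'$, sink) with capacity $w$, for each term $wy_g$;
- (source, $g''$) with capacity $w$, for the term $w(1-y_g)$.

Each arc of the last two kinds is subdivided once. The result is a layered network with two inner layers.

### The Minimum Cost Network

We first define a convex function $E(y)$ of real variables. There is one variable for each gate, and there is a *pool* of further variables used by the selectors.

**Links.** Let $s<t$, let $\ell\in\{D_s,2D_s\}$, and put $d=D_s/2$. A *link* of stage $t$ from $u$ to $v$ that *detects* $\ell$ is the expression

$$W_t\Big([y_u-y_v-\ell+d]_+ +[y_u+y_v-\ell-d]_+ +[y_v-y_u-\ell-d]_+\Big). \tag{2}$$

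**Gates.** A nonconstant gate $g$ in stage $t$ contributes

$$(\tau_g-\tfrac12)W_t[y_g]_+ +W_t[-y_g]_+ +\Gamma W_t[y_g-D_t]_+ . \tag{3}$$

Each input gate $u$, in stage $s$, contributes a link of stage $t$ from $u$ to $g$ that detects $D_s$. The constant gate contributes $W_1([y_g-D_1]_+ +[D_1-y_g]_+)$. The output gate contributes an additional term $[y_g-1]_+$.

**The pool.** Steps 1 and 2 of every block are repeated $\rho=\lceil\log(1000k)\rceil$ times, and corresponding readout gates are combined by OR. There are thus $\Lambda=k\rho$ selectors. They are numbered $\lambda=0,\dots,\Lambda-1$ and occupy disjoint, successive groups of stages.

Put $H=\log N_1$ and $M=N_1+1$, which is odd. The pool has layers $0,\dots,H$, each with $M$ variables indexed modulo $M$. The parameters will satisfy

$$2(H+1)\Lambda\le M. \tag{4}$$

Selector $\lambda$ draws $r_0$ uniformly modulo $M$, independently of the other selectors, and sets $r_{h+1}=2r_h+2\lambda$. For $0\le x<2^h$, let $v(h,x)$ be variable $r_h+x$ of layer $h$. It represents the row prefix $x$.

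The selector has one stage $t_h$ for each layer $h$, with $t_0<\dots<t_H$. These stages contain no gates. Stage $t=t_h$ contributes the following terms.

1. If $h=0$, a link to $v(0,0)$ from a fresh copy of the constant gate. It detects $D_s$, where $s$ is the stage of that copy.
2. If $h>0$, a link from $v(h-1,x)$ to $v(h,2x+\beta)$ that detects $(1+\beta)D_{t_{h-1}}$, for each prefix $x$ and each $\beta\in\{0,1\}$.
3. For every variable $v$ of layer $h$, the two *stops*
$$2W_t[y_v-y_g-D_t]_+ +2W_t[y_v-y_o-2D_t]_+ . \tag{5}$$

In (5), $g$ and $o$ are fresh gates of an earlier stage. Gate $o$ has value 0. Gate $g$ copies bit $h+1$ of the required row, counted from the left. If $h=H$, it has value 0.

A wire of Step 2 from row $x$ is a link from $v(H,x)$ to the readout gate. It belongs to the stage of that gate and detects $D_{t_H}$.

No pair of variables occurs in two different links or stops. Indeed, a link of selector $\lambda$ between pool indices $u$ and $v$ has $v-2u\equiv2\lambda+\beta\pmod M$. By (4), this determines $\lambda$ and $\beta$. For pairs involving a gate, the claim is immediate.

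**The network.** Every term of $E$ has the form $c[\alpha-\alpha'-a]_+$, where each of $\alpha,\alpha'$ is $0$, some $y_v$, or some $-y_v$. Create a node for each of these expressions. For each term, create the arcs $(\alpha,\alpha')$ and $(-\alpha',-\alpha)$, both with capacity $c$ and cost $a$.

The six arcs of a link are distinct. Parallel arcs therefore occur only between node $0$ and gate nodes. Subdividing them adds $O(1)$ nodes per gate.

## DISCUSSION

We first bound the communication needed for the chain problem, and then verify the two networks.

**Lemma 1.** *A randomized parallel decision tree of depth $R\le k/40$ that solves the chain problem with probability at least $0.65$ makes more than $kN/480$ queries in the worst case.*

**Proof.** Choose the tables independently and uniformly, and fix the random bits of the tree. Let each query reveal a whole entry. Suppose that there are at most $Q\le kN/480$ queries. Call a table *heavy* once more than $N/10$ of its entries have been queried.

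Maintain a *frontier* $i$, initially 1. Before each round, and after the last, advance it as follows. While table $i$ is heavy or its entry $z_{i-1}$ has been queried, reveal $z_i$ and increase $i$. The experiment ends if $i$ exceeds $k$.

Suppose that the frontier stops at $i\le k$. Given everything revealed, $\sigma_i,\dots,\sigma_k$ are independent uniform completions of their queried entries. Hence $z_i$ is uniform on at least $9N/10$ values. Applying an independent random permutation cannot increase the largest point probability. Each of $z_i,\dots,z_k$ therefore takes any given value with probability at most $10/(9N)$.

Call a query *lucky* if it asks for entry $z_{j-1}$ of a table $j$ beyond the frontier. The expected number of lucky queries is at most $10Q/(9N)$.

Every table that the frontier passes is heavy, or has received a lucky query, or was the frontier during some round. The expected number of tables passed is thus at most

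$$\frac{10Q}{N}+\frac{10Q}{9N}+R\le\frac{k}{20}.$$

All $k$ tables are passed with probability at most $1/20$. Otherwise, the last bit of $z_k$ is guessed with probability at most $5/9$. The success probability is below $0.61$. ∎

Combining Lemma 1 with the Lifting Theorem gives the following.

**Lemma 2.** *There is a constant $\gamma>0$ such that, for large $kN$, every public-coin protocol that solves the two-player chain problem with probability at least $0.66$ in at most $\gamma k$ rounds sends at least $\gamma kN$ bits in the worst case.*

Suppose that the arc list can be split into an initial part known to Alice and a final part known to Bob. They can then simulate a sweep algorithm. Each keeps the records of one part, and the memory changes hands at most twice per sweep. Put $k=\lceil(2p+1)/\gamma\rceil$. If the output of the algorithm gives the answer with probability at least $0.66$, then Lemma 2 gives

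$$2pS+1\ge\gamma kN. \tag{6}$$

**Theorem 1.** *There is a constant $c$ such that the following holds for $1\le p\le n/\log^c n$. Every $p$-sweep algorithm that finds the parity of the maximum flow value in $n$-node networks with floating-point capacities at most $2^{p\log^c n}$ needs*

$$S\ge\frac{n^2}{p^2\log^c n}.$$

*This holds for layered networks with two inner layers, with the arcs listed by their tails in a topological order.*

**Proof.** We claim that the correct gate values are the unique minimizer of $E_0$. In any other assignment, take a wrong gate in the earliest possible stage $t$. Its inputs are correct, so correcting it reduces its own contribution by at least $W_t/2$. The other terms increase by at most $nW_t/\Gamma+1<W_t/2$. This proves the claim.

All coefficients except that of the output term are even. Hence $\min E_0$ is odd exactly when the answer is 1.

In a cut, the three arcs of capacities $B,2B,B$ of a gate contribute $B$ if $g'$ and $g''$ are on the same side, and $2B$ otherwise. A minimum cut therefore keeps every pair together. Its capacity is $\min E_0$ plus $B$ times the number of gates. The parity of the maximum flow value is thus the answer.

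Order the first inner layer so that Bob's row signals come last. The arc list then splits between the players as required.

Take $N_1=N_2=\tilde\Omega(n/k)$, small enough that there are at most $n$ nodes, and pad with isolated nodes. This is possible if $c$ is large enough. Then $kN=\tilde\Omega(n^2/p)$, and (6) gives the bound. Since $T=\tilde O(p)$, the capacities have the stated size. ∎

For the minimum cost network, we specify an assignment $y^*$ and show that it minimizes $E$.

Run the circuit stage by stage. Let $x_h$ be the $h$-bit prefix of the row required by a selector. At stage $t=t_h$, the selector *takes* $v(h,x_h)$, unless that variable has already been taken. In that case the selector *fails* and takes nothing further.

The variable taken receives the value $D_t$ if the gate $g$ in (5) has value 0, and $2D_t$ otherwise. If the selector takes $v(H,x)$, its signal for row $x$ is on. Its other signals are off.

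A pool variable that is never taken receives the value 0. A gate in stage $t$ receives $D_t$ times its Boolean value.

For a term $c[\xi]_+$, a *multiplier* equals $c$ if $\xi>0$, equals $0$ if $\xi<0$, and may be any number in $[0,c]$ if $\xi=0$. In the last case the term is called *tight*. The *force* of the term on $v$ is its multiplier times $-\partial\xi/\partial y_v$. By convexity, $y^*$ minimizes $E$ if multipliers can be chosen so that the total force on every variable is zero.

For the link (2), call a value *low* if it is at most $D_s/8$. Every coordinate of $y^*$ is low or is a positive multiple of $D_s$.

**Lemma 3.** *At $y^*$, the link (2) has the following properties.*

*(a) If $y_u$ is low, its total force on $u$ is zero.*

*(b) If $y_v$ is low, its total force on $v$ is $W_t$ when $y_u=\ell$, and zero otherwise.*

**Proof.** The numbers $\ell\pm d$ are positive odd multiples of $D_s/2$. If both values are low, all three arguments in (2) are negative.

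Suppose that only $y_u$ is low. The first argument is negative. The other two are both positive if $y_v>\ell$, and both negative otherwise. Their forces on $u$ cancel.

Suppose that only $y_v$ is low. The third argument is negative. The first term exerts $W_t$ on $v$ exactly when $y_u\ge\ell$. The second exerts $-W_t$ on $v$ exactly when $y_u>\ell$. ∎

**Lemma 4.** *If there are at most $n$ variables, then $y^*$ minimizes $E$.*

**Proof.** The *time* of a gate is its stage. The time of a pool variable is the stage at which it is taken, or infinity. Each variable will be balanced using only its own tight terms: the one-variable terms for a gate, and the stops of its own time for a pool variable. All other tight terms receive multiplier zero.

*Earlier stages.* Let a pool variable $v$ have time greater than $t$. Its value is below $D_t$, so its stops of stage $t$ have negative arguments. It is also low for every link of stage $t$.

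By Lemma 3(a), links out of $v$ exert no force on it. By Lemma 3(b), a link into $v$ exerts a force only if its source has the detected value. In that case $v$ would have been taken at stage $t$, which is impossible.

Thus no stage before the time of $v$ exerts a net force on $v$. In particular, every unused pool variable is balanced. A gate occurs in no term of an earlier stage.

*Later stages.* Let $v$ have finite time $t$. In a stage $t'>t$ it occurs in at most $n$ links and stops, each exerting a force of magnitude at most $3W_{t'}$. Let $\delta$ be the total force on $v$ from later stages and from the output term. For any choice of multipliers,

$$|\delta|\le\frac{3nW_t}{\Gamma-1}+1\le\frac{W_t}{4}.$$

*A pool variable at its own time.* The links into $v$ exert exactly $W_t$. If $g$ has value 0, then $y_v=D_t$, and the first stop in (5) is tight. If $g$ has value 1, then $y_v=2D_t$ and $y_g\ge16D_t$, and the second stop is tight. In each case the other stop has a negative argument. Give the tight stop the multiplier $W_t+\delta$, which lies in $[0,2W_t]$.

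A stop involves only one pool variable, so these choices do not affect one another. Their forces on gates are included in the bound on $\delta$.

*A gate at its own time.* If $j$ inputs of $g$ are on, its links exert $jW_t$.

Suppose that $j\ge\tau_g$, so that $y_g=D_t$. The first term of (3) exerts $-(\tau_g-\frac12)W_t$. The third is tight, and it receives the multiplier

$$(j-\tau_g+\tfrac12)W_t+\delta\in[0,\Gamma W_t].$$

Suppose instead that $j<\tau_g$, so that $y_g=0$. The first two terms of (3) are tight. Together they can cancel any force between $-W_t$ and $(\tau_g-\frac12)W_t$. This interval contains $jW_t+\delta$.

Finally, the two terms of the constant gate can cancel any force of magnitude at most $W_1$. All variables are balanced. ∎

**Theorem 2.** *There is a constant $c$ such that the following holds for $1\le p\le n/\log^c n$. Consider $n$-node networks with floating-point capacities and costs of magnitude at most $2^{p\log^c n}$. Every $p$-sweep algorithm that finds the minimum cost of a circulation in such networks, even modulo 4, needs*

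$$S\ge\frac{n^2}{p\log^c n}.$$

**Proof.** Consider the sum in (1) before the parallel arcs are subdivided, and normalize $\pi_0=0$. The sum is unchanged if every $\pi_\alpha$ is replaced by $-\pi_{-\alpha}$. By convexity it has a minimizer with $\pi_{-\alpha}=-\pi_\alpha$. On such potentials it equals $2E$. By Lemma 4, the minimum cost is $-2E(y^*)$.

All arguments in $E(y^*)$ are integers, and all coefficients except that of the output term are even. Since $D_T=2$, the output term equals the Boolean output. The minimum cost is therefore divisible by 4 exactly when the circuit outputs 0.

It remains to bound the probability that the circuit is wrong. Fix the random choices of all selectors preceding a given one. The row that it requires is then fixed. Its index in layer $h$ is $2^hr_0$ plus a constant, and this is uniform modulo the odd number $M$. At most $\Lambda$ variables of each layer have been taken. By (4), the selector fails with probability at most $(H+1)\Lambda/M\le1/2$.

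A failed selector turns on no signal, so a block is correct if any one of its $\rho$ selectors succeeds. The circuit is thus wrong with probability at most $k2^{-\rho}\le0.001$. The players draw the numbers $r_0$ with public coins and place Bob's wires last in the list. Since $2/3-0.001>0.66$, inequality (6) applies.

Let $N_1$ be the largest power of two at most $n/\log^2n$. The pool then accounts for $o(n)$ nodes. The gates account for $\tilde O(kN_2)$ nodes, so we can take $N_2=\tilde\Omega(n/k)$. For large enough $c$, this choice is possible and (4) holds. Hence $kN=\tilde\Omega(n^2)$, and (6) gives the bound.

There are $T=\tilde O(p)$ stages. Every nonzero capacity or cost is $\pm1$, $3$ or $5$ times a power of two, and has the stated size. ∎

**Corollary.** *With floating-point data and $\tilde O(n)$ bits of memory, maximum flow requires $\tilde\Omega(\sqrt n)$ sweeps. Minimum cost flow requires $\tilde\Omega(n)$ sweeps and $\tilde\Omega(n^3)$ arc visits.*

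**Proof.** Substitute $S=\tilde O(n)$ in the two theorems. The networks of Theorem 2 have at least $kN=\tilde\Omega(n^2)$ arcs. ∎

The memory bound of Theorem 1 also holds for the minimum $s$–$t$ cut value in undirected networks, the setting of [6], if parallel edges are allowed at the terminals. Following [15], replace each arc $(u,v)$ by the edges $\{u,v\}$, $\{\text{source},v\}$ and $\{u,\text{sink}\}$, all with its capacity. A cut of capacity $X$ then has capacity $2X+\sum_e c_e$. Both players know the last sum modulo 4, because all private capacities are multiples of 4.

### Example

Take $D_s=32$ and $\ell=32$, and write $W=W_t$. The link is

$$W\big([y_u-y_v-16]_+ +[y_u+y_v-48]_+ +[y_v-y_u-48]_+\big).$$

| $(y_u,y_v)$ | Situation | Positive terms | Effect |
|---|---|---|---|
| $(32,2)$ | $u$ is at the detected level | first | force $W$ on $v$ |
| $(512,0)$ | $u$ was taken earlier | first, second | no net force on $v$ |
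| $(0,512)$ | $v$ was taken earlier | second, third | no net force on $u$ |
| $(2,0)$ | $u$ is at a later, lower level | none | no force |

In the second and third rows, flow enters and leaves the unused node in equal amounts. That node remains available to later stages.

## CONCLUSION

With near-linear memory, a fixed arc order and floating-point data, no rule for forward and backward sweeps finds a maximum flow in substantially fewer than $\sqrt n$ sweeps. For minimum cost flow nearly $n$ sweeps are needed, so a nearly cubic effort in dense networks is unavoidable in this model.

The bounds depend on large exponents and on counting memory in bits. They do not apply to polynomially bounded data, or to algorithms that reorder the arcs or access them at random. In particular, rebuilding the layers between phases, as in [1], lies outside the model. No matching upper bounds are proved here, and it remains open whether maximum flow also requires nearly $n$ sweeps.
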